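\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asu}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\st}{\xrightarrow{st}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Central Limit Theorem for Twice-Debiased
Kernel Estimation of Spot Volatility under Stable-Like Jumps of
Infinite Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

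\begin{document}
\maketitle

\begin{abstract}
Jumps of infinite variation bias truncated kernel estimators of spot
volatility. Boniece, Figueroa-L\'opez and Zhou showed that two debiasing
steps restore a stable central limit theorem. Their result concerns It\^o
semimartingales with positive semimartingale variance and stable-like
jumps of index $1<Y<2$ that are active at the estimation time. It holds
under growth conditions on the bandwidth and the threshold, which allow
the optimal rate $n^{1/4}$ when $Y<20/11$. We give a short,
self-contained proof of this theorem under hypotheses implied by theirs.
A first-moment bound replaces each increment by a Gaussian plus a stable
variable, one contour integral yields both bias terms, and the shrinking
of the kernel window removes the need to verify any martingale
orthogonality condition.

\medskip\noindent
\textbf{Keywords:} spot volatility, truncated variation, bias
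correction, stable convergence, stable processes.
\end{abstract}

\section{Introduction}

Recovering the spot variance $\sigma_\tau^2$ of an It\^o semimartingale
$X$ from $n$ high-frequency observations requires separating diffusive
movements from jumps. The usual estimator averages squared increments
near $\tau$ with kernel weights \citep{FW08,K10} and discards those that
exceed a threshold \citep{M09}. Jumps below the threshold remain in the
average. The bias they cause grows with the activity index $Y$, and
empirical estimates of $Y$ often exceed one \citep{AJ09}.

By comparing the estimator with its analog for the continuous part of
$X$, \citet[Section~13.3]{JP12} and \citet{FW24} obtained central limit
theorems (CLTs) with the optimal rate $n^{1/4}$ for $Y<4/3$.
\citet{LLL18} treated larger indices through empirical characteristic
functions, for symmetric jumps and at slower rates. For integrated
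variance, \citet{JT14} introduced a bias correction that compares the
values of an estimator at three tuning levels, and \citet{BFH24} adapted
it to truncated variations. Building on these works, \citet{BFZ25},
henceforth BFZ, applied the correction twice to the truncated kernel
estimator. Their main result (Theorem~3.6 therein) is a stable CLT for
stable-like jumps with $1<Y<2$, whose rate is $n^{1/4}$ for suitable
tuning when $Y<20/11$.

We know of no proof of this result other than the original one, whose
length has two main sources. One is the expansion of truncated moments of
the increments of $X$. It is adapted from several lemmas of
\citet{BFH24}, which rest on a change of measure, Fourier analysis, and
decompositions into small and large jumps. The other is the verification
that the error terms are asymptotically orthogonal to bounded
martingales. For differences between thresholds, this involves smoothing
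the truncation, decomposing the martingale along the jump measure, and a
lengthy case analysis.

In this paper we prove the full theorem without either ingredient. The
argument rests on three observations.
\begin{enumerate}
\item \emph{A first-moment bound is accurate enough.} Each increment is
within $O(1/n)$ in $L^1$ of a variable that is conditionally Gaussian
plus exactly stable. At the precision of spot estimation, this one bound
handles the drift, the finite-variation jumps, the tempering, and the
variation of the coefficients (Lemma~\ref{lem:exp}).
\item \emph{Both bias terms can be read off the tails.} For a Gaussian
plus a stable variable, an exact identity turns the truncated second
moment into an integral over the tails of the density. There, a contour
rotation gives the required expansion (Proposition~\ref{prop}).
\item \emph{Orthogonality is automatic.} The errors accumulate their
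variance in a window shrinking to $\tau$. A fixed martingale accumulates
almost none there, apart from a possible jump at $\tau$. The
Cauchy--Schwarz inequality therefore suffices, whatever the form of the
errors (Lemma~\ref{lem:clt}).
\end{enumerate}

Several of our tools are borrowed. Contour rotation is the classical
method for expanding stable densities \citep{B52}. We couple L\'evy
processes by the known device of matching the tails of their L\'evy
measures; see, e.g., \citet{GKM24}. \citet{AG20} also passed to an exact
stable law, to find the leading bias of a smoothly truncated variation,
and \citet{BFH24} already isolated a thin band around the threshold. The
fact that a shrinking window helps in proving stable convergence is
exploited in \citet[Section~13.3]{JP12}. From BFZ we keep the form of the
two intermediate CLTs, the use of a compensated exponential, the
treatment of volatility jumps, and the distinction between two cases in
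the second debiasing step. We use no result of BFZ or of \citet{BFH24},
only textbook facts about stochastic calculus, stable laws, and stable
convergence. The global-local estimators also studied by BFZ are not
considered here.

Section~\ref{sec:setting} describes the model and the estimator, and
Section~\ref{sec:main} states the results. The limit theorems are proved
in Appendix~\ref{app:main}. Appendix~\ref{app:tech} contains the contour
integral and the localization.

\section{Setting and background}\label{sec:setting}

Let $(\Omega,\F,(\F_t),\PP)$ satisfy the usual conditions, fix
$\tau\in(0,1)$, and let
\begin{equation}\label{model}
X_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\chi_s\,dJ_s
+\int_0^t\!\!\int\delta(s,z)\,\mathfrak p(ds,dz).
\end{equation}
The jump scale $\chi$ and the spot variance $c=\sigma^2$ start from
constants and follow
\begin{align}
\chi_t&=\chi_0+\int_0^t\mu^\chi_s\,ds+\int_0^t\Sigma^\chi_s\,dB_s,
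\label{chi}\\
c_t&=c_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dB_s
+\int_0^t\!\!\int\tilde\delta(s,z)\,\bar{\mathfrak p}(ds,dz).\label{c}
\end{align}
Here $W$ and $B$ are Brownian motions with
$d\langle W,B\rangle_t=\rho_t\,dt$, $J$ is a L\'evy process without
Gaussian part, and $\mathfrak p$ is a Poisson random measure with
$\sigma$-finite intensity $ds\otimes\lambda(dz)$ and compensated version
$\bar{\mathfrak p}$. As usual, all four are understood relative to
$(\F_t)$. The L\'evy measure of $J$ is
\[
\nu(dx)=q(x)h(x)\,dx,\qquad
h(x):=\big(C_+\one_{\{x>0\}}+C_-\one_{\{x<0\}}\big)|x|^{-1-Y},
\]
and we put $\bar C:=C_++C_-$.

\begin{asu}\label{as:model}\hfill
\begin{enumerate}
\item $C_\pm>0$ and $1<Y<2$. The function $q\ge0$ is bounded and Borel,
and for some constants $a_\pm$,
\begin{equation}\label{q}
\int_0^1|q(x)-1-a_+x|\,x^{-1-Y}dx
+\int_{-1}^0|q(x)-1-a_-x|\,|x|^{-1-Y}dx<\infty .
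\end{equation}
\item The processes
$\mu,\sigma,\mu^\chi,\Sigma^\chi,\tilde\mu,\tilde\sigma,\rho$ are adapted
and c\`adl\`ag. Almost surely, $c>0$ on $[0,1]$, $\chi_\tau\ne0$, and
$\tilde\sigma$ is continuous at $\tau$.
\item The functions $\delta,\tilde\delta$ are predictable. There are
stopping times $\tau_k\uparrow\infty$, constants $M_k$, and nonnegative
$H\in L^1(\lambda)$, $\tilde H\in L^2(\lambda)$ such that
$|\delta(t,z)|\wedge1\le M_kH(z)$ and
$|\tilde\delta(t,z)|\le M_k\tilde H(z)$ for $t\le\tau_k$.
\end{enumerate}
\end{asu}

\begin{asu}\label{as:kernel}
The kernel $K:\R\to[0,\infty)$ is continuous almost everywhere,
$\int K=1$, and $(1+x^2)K(x)$ is bounded.
\end{asu}

We observe $X$ at the times $t_i=i\Delta_n$, $0\le i\le n$, where
$\Delta_n=1/n$. For a bandwidth $b_n=m_n\Delta_n$ and a threshold $v$,
the truncated kernel estimator is
\[
\hat c_n(v):=\frac1{\Delta_n}\sum_{i=1}^n w_i\,(\Delta_iX)^2
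\one_{\{|\Delta_iX|\le v\}},\qquad
w_i:=\frac{K((t_{i-1}-\tau)/b_n)}{\sum_{j=1}^nK((t_{j-1}-\tau)/b_n)}.
\]
The thresholds will be fixed multiples of a sequence $v_n$. We use two
sets of tuning conditions:
\begin{gather}
\sqrt{\Delta_n\log n}\ll v_n\ll\Delta_n^{1/(4-Y)},\qquad
m_n\to\infty,\qquad m_n=O(\Delta_n^{-1/2}),\label{T1}\\
\Delta_n^{-1}v_n^Y\ll m_n\ll\Delta_n^{-5}v_n^{8+Y}.\label{T2}
\end{gather}
Under \eqref{T1}, $u_n:=\Delta_n^{-1/2}v_n^{2-Y/2}\to0$.

\begin{remark}\label{rem:compare}
All these conditions follow from the hypotheses of Theorem~3.6 of BFZ,
which include $1<Y<2$. Their bound on $(|\delta|\wedge1)^r$, with $r<1$,
implies ours, and their kernels satisfy Assumption~\ref{as:kernel}. They
require $\Delta_n^\beta\ll v_n\ll\Delta_n^{\beta'}$ with
$\frac1{4-Y}<\beta'<\beta<\frac12$, $m_n\gg\sqrt{\log n}$, and
$m_n\gg\Delta_n^{-1}v_n^\gamma$ with $\gamma<Y$, together with the same
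two upper bounds on $m_n$. This implies \eqref{T1} and \eqref{T2}. We do
not need to impose their independence conditions.
\end{remark}

\noindent\textbf{Notation:} We write $\Delta_iV=V_{t_i}-V_{t_{i-1}}$,
$\E_{i-1}=\E(\,\cdot\mid\F_{t_{i-1}})$, and $x_n\ll y_n$ for
$x_n/y_n\to0$. The letter $C$ denotes deterministic constants that do not
depend on $n$ or $i$. The symbol $\st$ denotes $\F$-stable convergence in
law, and $U,U_1,U_2$ are independent standard normal variables,
independent of $\F$.

\section{Main results}\label{sec:main}

We need a moment expansion for only one family of distributions. Let $S$
be a centered $Y$-stable L\'evy process with L\'evy density $h$,
independent of $W$. For a constant $\chi$, let $h_\chi$ be the L\'evy
density of $\chi S$, so that
$h_\chi(x)+h_\chi(-x)=\bar C|\chi|^Y|x|^{-1-Y}$. The following result is
proved in Section~\ref{pf:prop}.

\begin{proposition}\label{prop}
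Let $1<Y<2$ and $t>0$, and let $\sigma\in(0,M]$ and $\chi\in[-M,M]$ be
constants. Denote by $g$ and $\varphi$ the continuous densities of
$\sigma W_t+\chi S_t$ and $\sigma W_t$. Then, for all $x\ne0$,
\begin{equation}\label{dens}
g(x)=\varphi(x)+th_\chi(x)+\tfrac12\sigma^2t^2h_\chi''(x)
+O\big(t^2|x|^{-1-2Y}+t^3|x|^{-5-Y}\big),
\end{equation}
and
\begin{equation}\label{identity}
\int_\R x^2\big(g(x)-\varphi(x)-th_\chi(x)\big)\,dx=0 .
\end{equation}
Consequently, for all $v>0$,
\begin{equation}\label{moment}
\begin{aligned}
\int_{-v}^vx^2(g-\varphi)(x)\,dx
&=\bar C|\chi|^Y\Big(\frac{t\,v^{2-Y}}{2-Y}
-\frac{(Y+1)(Y+2)}{2Y}\sigma^2t^2v^{-Y}\Big)\\
&\quad+O\big(t^2v^{2-2Y}+t^3v^{-2-Y}\big).
\end{aligned}
\end{equation}
The implied constants depend only on $Y$, $C_\pm$ and $M$.
\end{proposition}

Formula \eqref{moment} suggests the bias
$A_n(v):=\alpha_nv^{2-Y}+\alpha_n'\Delta_nv^{-Y}$, where
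\[
\alpha_n:=\frac{\bar C}{2-Y}\sum_iw_i|\chi_{t_{i-1}}|^Y,\qquad
\alpha_n':=-\frac{\bar C(Y+1)(Y+2)}{2Y}
\sum_iw_i\sigma^2_{t_{i-1}}|\chi_{t_{i-1}}|^Y .
\]
With $\bar c_n:=\sum_iw_i\sigma_{t_{i-1}}^2$, define the normalized
sampling and smoothing errors
\[
\tilde Z_n(v):=\sqrt{m_n}\big(\hat c_n(v)-\bar c_n-A_n(v)\big),\qquad
\tilde Z_n':=\frac1{\sqrt{b_n}}\sum_iw_i(c_{t_{i-1}}-c_\tau),
\]
and let $L(x):=\int_x^\infty K(y)\,dy-\one_{\{x<0\}}$. The next two
results correspond to Theorems~3.1 and~3.4 of BFZ. They are proved in
Sections~\ref{pf:clt} and~\ref{pf:diff}.

\begin{theorem}\label{clt}
Suppose that Assumptions~\ref{as:model} and~\ref{as:kernel} and
\eqref{T1} hold, and that $m_n\ll\Delta_n^{-4}v_n^{4+2Y}$. Then
\[
\big(\tilde Z_n(v_n),\tilde Z_n'\big)\st(Z_1,Z_2)
:=\big(\sqrt2\,\sigma_\tau^2\|K\|_2U_1,\ \tilde\sigma_\tau\|L\|_2U_2\big).
\]
\end{theorem}

\begin{theorem}\label{diff}
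Suppose that Assumptions~\ref{as:model} and~\ref{as:kernel}, \eqref{T1}
and \eqref{T2} hold. Fix finitely many $a_j\ge1$ and $\gamma_j\in\R$ with
$\sum_j\gamma_j=0$, and let $\phi:=\sum_j\gamma_j\one_{[0,a_j]}$. Then
\[
\frac1{u_n}\sum_j\gamma_j\tilde Z_n(a_jv_n)\st s_\phi U,\qquad
s_\phi^2:=\bar C|\chi_\tau|^Y\|K\|_2^2\int_0^\infty\phi(x)^2x^{3-Y}dx .
\]
\end{theorem}

We now turn to the debiased estimators. Fix $\zeta_1,\zeta_2>1$, put
$\hat c_n^{(0)}:=\hat c_n$, and for $k=1,2$ let
\begin{equation}\label{debias}
\hat c_n^{(k)}(v):=\hat c_n^{(k-1)}(v)
-\frac{\big(\hat c_n^{(k-1)}(\zeta_kv)-\hat c_n^{(k-1)}(v)\big)^2}
{\hat c_n^{(k-1)}(\zeta_k^2v)-2\hat c_n^{(k-1)}(\zeta_kv)
+\hat c_n^{(k-1)}(v)} .
\end{equation}
A ratio with zero denominator is set to zero. The convention is
immaterial, because the proof shows that it is invoked with probability
tending to zero. By Remark~\ref{rem:compare}, the following theorem
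contains the main theorem of BFZ. It is proved in Section~\ref{pf:main}.

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{as:model} and~\ref{as:kernel}, \eqref{T1}
and \eqref{T2} hold, and let
$\tilde Z_n^{(2)}:=\sqrt{m_n}\big(\hat c_n^{(2)}(v_n)-\bar c_n\big)$. Then
\begin{equation}\label{main1}
\big(\tilde Z_n^{(2)},\tilde Z_n'\big)\st(Z_1,Z_2).
\end{equation}
If moreover $m_n\sqrt{\Delta_n}\to\theta\in[0,\infty)$, then
\begin{equation}\label{main2}
\sqrt{m_n}\big(\hat c_n^{(2)}(v_n)-\sigma_\tau^2\big)\st Z_1+\theta Z_2 .
\end{equation}
\end{theorem}

\begin{remark}
The rate in \eqref{main2} is $n^{1/4}$ when $\theta>0$. In that case, for
$v_n=\Delta_n^\varpi$, conditions \eqref{T1} and \eqref{T2} amount to
$\frac1{4-Y}\vee\frac1{2Y}<\varpi<\frac9{16+2Y}$. Such an exponent exists
exactly when $1<Y<20/11$.
\end{remark}

\appendix
\section{Main proofs}\label{app:main}

From now on we write $m,v,b$ for $m_n,v_n,b_n$ and take $n$ large. We
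begin with some properties of the weights and three lemmas.

Let $y_i:=(t_{i-1}-\tau)/b$ and $\pi_i:=1/(m(1+y_i^2))$. For small
$\eta>0$, let $\mathcal I_\eta$ be the set of $i$ for which
$[t_{i-1},t_i]$ lies in $[\tau-\eta,\tau)$ or in $(\tau,\tau+\eta]$. The
$y_i$ have spacing $1/m\to0$, and $b\to0$, so
\begin{equation}\label{pi}
\sum_i\pi_i\le C,\qquad\max_i\pi_i\to0,\qquad
\sum_{i\notin\mathcal I_\eta}\pi_i\to0 .
\end{equation}
Define $i_0$ by $t_{i_0}\le\tau<t_{i_0+1}$, and put
$\ell_i:=\sum_{j>i}w_j-\one_{\{i\le i_0\}}$. Let $K_n$ and $L_n$ be the
step functions equal to $mw_i$ and $\ell_i$ on $[y_i,y_{i+1})$,
$1\le i\le n$, and to zero elsewhere. Dominated convergence gives
$m^{-1}\sum_jK(y_j)\to1$. Hence $K_n\to K$ almost everywhere and in
$L^1$, with $K_n(x)\le C/(1+x^2)$. Integrating, $L_n\to L$ almost
everywhere, with $|L_n(x)|\le C/(1+|x|)$. It follows that
\begin{equation}\label{weights}
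\begin{gathered}
w_i+mw_i^2+\ell_i^2/m\le C\pi_i,\qquad
\sum_i|\ell_i|\le Cm\log(1/b),\\
\sum_imw_i^2\to\|K\|_2^2,\qquad\sum_i\ell_i^2/m\to\|L\|_2^2 .
\end{gathered}
\end{equation}
Let $V$ be a c\`adl\`ag process. If $V$ is a.s.\ continuous at $\tau$,
$0\le\omega_i\le C\pi_i$ and $\sum_i\omega_i\to\bar\omega$, then
\begin{equation}\label{avg}
\sum_i\omega_iV_{t_{i-1}}\to\bar\omega V_\tau\quad\text{a.s.}
\end{equation}
If $V$ is bounded, whether or not it is continuous at $\tau$, then
\begin{equation}\label{osc}
\sum_i\pi_i\,\E\big[\osc_i(V)^2\big]\to0,\qquad
\osc_i(V):=\sup_{t_{i-1}\le s\le t_i}|V_s-V_{t_{i-1}}| .
\end{equation}
To see both facts, argue pathwise: discard the indices outside
$\mathcal I_\eta$ by \eqref{pi}, and let $\eta\downarrow0$. For
\eqref{osc}, conclude by bounded convergence.

The first lemma is a localization. It is proved in Section~\ref{pf:loc}.

\begin{lemma}\label{lem:loc}
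It suffices to prove Theorems~\ref{clt} and~\ref{diff} with
Assumption~\ref{as:model} replaced by the following conditions on
$[0,1]$, in which $\sigma^2$ and $c$ need not coincide.
\begin{enumerate}
\item $X_t=\int_0^t\sigma_s\,dW_s+\int_0^t\chi_s\,dS_s+R_t$, where
$(W,S)$ is an $(\F_t)$-L\'evy process distributed as in
Section~\ref{sec:main}, and $\E|R_t-R_s|\le C|t-s|$.
\item The processes $\sigma,\chi,\tilde\sigma,\rho$ are bounded, adapted
and c\`adl\`ag, and the first three are a.s.\ continuous at $\tau$.
Moreover, $\sigma\ge1/C$ and
$\E|\sigma_t-\sigma_s|^2+\E|\chi_t-\chi_s|^2\le C|t-s|$.
\item The process $c$ satisfies \eqref{c} with $|\tilde\mu|\le C$ and
$|\tilde\delta(t,z)|\le C\tilde H(z)$.
\end{enumerate}
\end{lemma}

The second lemma is a stable CLT with no orthogonality hypothesis.

\begin{lemma}\label{lem:clt}
For each $n$, let $\xi_i$, $1\le i\le n$, be real $\F_{t_i}$-measurable
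variables with $\E_{i-1}\xi_i=0$ and $q_i:=\E_{i-1}\xi_i^2\le C\pi_i$. If
$\sum_iq_i\xrightarrow{P}\mathcal V$ and $\sum_i\E|\xi_i|^3\to0$, then
$\sum_i\xi_i\st\sqrt{\mathcal V}\,U$.
\end{lemma}

\begin{proof}
Fix $u\in\R$. The variables
$\mathcal E_j:=\exp\sum_{i\le j}(\ii u\xi_i+u^2q_i/2)$ are uniformly
bounded, and Taylor's formula gives
\[
|\E_{i-1}(\mathcal E_i-\mathcal E_{i-1})|
\le C\big(\E_{i-1}|\xi_i|^3+\pi_i^2\big),\qquad
\E|\mathcal E_i-\mathcal E_{i-1}|^2\le C\pi_i .
\]
Let $N$ be a bounded real random variable, $N_t:=\E(N\mid\F_t)$, and
$F(t):=\E N_t^2$. The function $F$ is bounded and nondecreasing, and
$\E(\Delta_iN)^2=\Delta_iF$. Therefore
\[
\big|\E[N(\mathcal E_n-1)]\big|
=\Big|\sum_i\E\big[(N_{t_{i-1}}+\Delta_iN)
(\mathcal E_i-\mathcal E_{i-1})\big]\Big|
\le o(1)+C\sum_i\sqrt{\pi_i\,\Delta_iF}.
\]
By Cauchy--Schwarz, applied separately off and on $\mathcal I_\eta$, the
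last sum is at most
\[
C\Big(\sum_{i\notin\mathcal I_\eta}\pi_i\Big)^{1/2}
+C\big(F(\tau-)-F(\tau-\eta)+F(\tau+\eta)-F(\tau+)\big)^{1/2}.
\]
Letting $n\to\infty$ and then $\eta\downarrow0$ shows that
$\E[N\mathcal E_n]\to\E N$. Now replace $N$ by $Ne^{-u^2\mathcal V/2}$.
Since $\sum_iq_i$ is bounded and tends to $\mathcal V$, we obtain
$\E[Ne^{\ii u\sum_i\xi_i}]\to\E[Ne^{-u^2\mathcal V/2}]$ for all $u$ and
$N$. This is the characteristic function criterion for the asserted
stable convergence \citep[Corollary~3.8]{HL15}.
\end{proof}

Until the end of Section~\ref{pf:diff} we assume \eqref{T1} and the
conditions of Lemma~\ref{lem:loc}. Set
\begin{gather*}
x_i:=\sigma_{t_{i-1}}\Delta_iW+\chi_{t_{i-1}}\Delta_iS,\qquad
f_a(x):=x^2\one_{\{|x|\le av\}},\\
\mathcal M_n(f):=\frac{\sqrt m}{\Delta_n}
\sum_iw_i\big(f(x_i)-\E_{i-1}f(x_i)\big).
\end{gather*}
Proposition~\ref{prop}, with $t=\Delta_n$, applies to the conditional
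density $g_i$ of $x_i$ given $\F_{t_{i-1}}$. Since
$v^2\gg\Delta_n\log n$, both $\sup_{|x|\ge v/2}\varphi(x)$ and
$\int_{|x|>v}x^2\varphi(x)\,dx$ vanish faster than any power of
$\Delta_n$. Thus \eqref{dens} gives, uniformly in $i$ and on $\Omega$,
\begin{equation}\label{tail}
\sup_{|x|\ge v/2}\big|g_i(x)-\Delta_nh_{\chi_{t_{i-1}}}(x)\big|
=o(\Delta_nv^{-1-Y}).
\end{equation}
The third lemma reduces the estimator to the martingale sums
$\mathcal M_n$.

\begin{lemma}\label{lem:exp}
For every fixed $a\ge1$,
\[
\tilde Z_n(av)=\mathcal M_n(f_a)+o_P(u_n)
+O_P\big(\sqrt m\,\Delta_n^2v^{-2-Y}\big).
\]
\end{lemma}

\begin{proof}
Since $Y>1$, the process $S$ is the sum of a square-integrable L\'evy
martingale and a L\'evy process of integrable variation. By It\^o's
isometry, the error
\[
\Delta_iX-x_i=\Delta_iR
+\int_{t_{i-1}}^{t_i}(\sigma_s-\sigma_{t_{i-1}})\,dW_s
+\int_{t_{i-1}}^{t_i}(\chi_s-\chi_{t_{i-1}})\,dS_s
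\]
therefore satisfies $\E|\Delta_iX-x_i|\le C\Delta_n$. Next, for
$0<d\le v/2$ and all real $x,e$,
\begin{equation}\label{band}
|f_a(x+e)-f_a(x)|\le Cv^2\big(\one_{\{||x|-av|\le d\}}+|e|/d\big).
\end{equation}
Indeed, if $|e|\le d<||x|-av|$, then $|x|$ and $|x+e|$ lie on the same
side of $av$, and the left side is at most $2av|e|$. In all other cases,
use $0\le f_a\le a^2v^2$.

By \eqref{tail}, $\PP(||x_i|-av|\le d)\le Cd\Delta_nv^{-1-Y}$. Choosing
$d=v^{(1+Y)/2}\ll v$, we get
\[
\frac{\sqrt m}{\Delta_n}\sum_iw_i\,\E|f_a(\Delta_iX)-f_a(x_i)|
\le C\sqrt m\,v^{(3-Y)/2}=Cu_n\sqrt{b/v}=o(u_n),
\]
because $b=O(\sqrt{\Delta_n})\ll v$. Finally, \eqref{moment} gives
\[
\frac1{\Delta_n}\sum_iw_i\,\E_{i-1}f_a(x_i)
=\bar c_n+A_n(av)+O\big(\Delta_nv^{2-2Y}+\Delta_n^2v^{-2-Y}\big),
\]
and the first remainder is $u_n^2$ times the second.
\end{proof}

\subsection{Proof of Theorem~\ref{clt}}\label{pf:clt}

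We show that $\tilde Z_n(v)$ and $\tilde Z_n'$ differ by $o_P(1)$ from the
respective sums of
\[
\xi_i:=\sqrt m\,w_i\sigma_{t_{i-1}}^2
\Big(\frac{(\Delta_iW)^2}{\Delta_n}-1\Big),\qquad
\xi_i':=\frac{\ell_i}{\sqrt b}\,\tilde\sigma_{t_{i-1}}\Delta_iB,
\]
and then apply Lemma~\ref{lem:clt}.

\medskip\noindent\textbf{a) The sampling error.}
By Lemma~\ref{lem:exp} and the hypothesis on $m$,
$\tilde Z_n(v)=\mathcal M_n(f_1)+o_P(1)$. Let
$G_i:=\sigma_{t_{i-1}}\Delta_iW$ and
$D_i:=|\chi_{t_{i-1}}\Delta_iS|\wedge v$. Considering in turn the cases
$|G_i|>v/2$, $|G_i|\le v/2<D_i$, and $|G_i|\vee D_i\le v/2$, we find
\[
|f_1(x_i)-G_i^2|\le C\big(G_i^4/v^2+D_i^2+|G_i|D_i\big).
\]
The stable tail bound $\PP(|S_t|>x)\le Ctx^{-Y}$ gives
$\E D_i^4\le C\Delta_nv^{4-Y}=C\Delta_n^2u_n^2$. Hence
$\E|f_1(x_i)-G_i^2|^2=o(\Delta_n^2)$ uniformly in $i$. Martingale
differences are orthogonal and $\sum_imw_i^2\le C$, so
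$\mathcal M_n(f_1)-\sum_i\xi_i\to0$ in $L^2$.

\medskip\noindent\textbf{b) The smoothing error.}
Summation by parts gives
\[
\tilde Z_n'=b^{-1/2}\sum_i\ell_i\Delta_ic+b^{-1/2}(c_{t_{i_0}}-c_\tau),
\]
and the last term is $O_P(m^{-1/2})$. We insert \eqref{c} and use
\eqref{weights}. Fix $\varepsilon>0$. The drift and the compensated jumps
over $\{\tilde H>\varepsilon\}$ have increments of $L^1$ norm at most
$C_\varepsilon\Delta_n$, since $\tilde H$ is integrable on that set. They
contribute $O(\sqrt b\log(1/b))=o(1)$ in $L^1$. The contribution of the
other compensated jumps has second moment at most
$C\int_{\{\tilde H\le\varepsilon\}}\tilde H^2d\lambda$, which tends to
zero with $\varepsilon$. The Brownian contribution differs from
$\sum_i\xi_i'$ by a term with second moment at most
$C\sum_i\pi_i\E[\osc_i(\tilde\sigma)^2]$, which vanishes by \eqref{osc}.
Thus $\tilde Z_n'=\sum_i\xi_i'+o_P(1)$.

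\medskip\noindent\textbf{c) The joint limit.}
Both $\xi_i$ and $\xi_i'$ are conditionally centered, with conditional
variance at most $C\pi_i$ and third absolute moment at most
$C\pi_i^{3/2}$. By \eqref{weights} and \eqref{avg}, almost surely,
\[
\sum_i\E_{i-1}\xi_i^2\to2\sigma_\tau^4\|K\|_2^2,\qquad
\sum_i\E_{i-1}(\xi_i')^2\to\tilde\sigma_\tau^2\|L\|_2^2 .
\]
It\^o's formula and $\E_{i-1}(W_s-W_{t_{i-1}})=0$ give
\[
\E_{i-1}\big[((\Delta_iW)^2-\Delta_n)\Delta_iB\big]
=2\int_{t_{i-1}}^{t_i}
\E_{i-1}\big[(W_s-W_{t_{i-1}})(\rho_s-\rho_{t_{i-1}})\big]\,ds .
\]
Consequently, by Cauchy--Schwarz and \eqref{osc},
\[
\sum_i\E\big|\E_{i-1}(\xi_i\xi_i')\big|
\le C\sum_i\pi_i\,\E\big[\osc_i(\rho)^2\big]^{1/2}\to0 .
\]
Lemma~\ref{lem:clt} now applies to every linear combination of $\xi_i$
and $\xi_i'$, and the Cram\'er--Wold device completes the proof. \qed

\subsection{Proof of Theorem~\ref{diff}}\label{pf:diff}

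By \eqref{T2},
$\sqrt m\,\Delta_n^2v^{-2-Y}=u_n(m\Delta_n^5v^{-8-Y})^{1/2}=o(u_n)$. In
view of Lemma~\ref{lem:exp}, it is enough to consider
$u_n^{-1}\mathcal M_n(f)=\sum_i\xi_i$, where now
\[
f(x):=x^2\phi(|x|/v),\qquad
\xi_i:=\frac{\sqrt m\,w_i}{\sqrt{\Delta_nv^{4-Y}}}
\big(f(x_i)-\E_{i-1}f(x_i)\big).
\]
Since $\sum_j\gamma_j=0$, the function $f$ vanishes outside
$\{v<|x|\le Cv\}$, and $|f|\le Cv^2$. By \eqref{tail},
\[
\E_{i-1}f(x_i)^2=\Delta_nv^{4-Y}\Big(\bar C|\chi_{t_{i-1}}|^Y
\int_0^\infty\phi(x)^2x^{3-Y}dx+o(1)\Big)
\]
uniformly, while
$(\E_{i-1}f(x_i))^2\le C\Delta_n^2v^{4-2Y}=o(\Delta_nv^{4-Y})$. Hence
$\E_{i-1}\xi_i^2\le C\pi_i$, and $\sum_i\E_{i-1}\xi_i^2\to s_\phi^2$ by
\eqref{avg}. Finally, $|\xi_i|\le C(v^Y/b)^{1/2}$, which tends to zero by
\eqref{T2}. Therefore $\sum_i\E|\xi_i|^3\to0$, and Lemma~\ref{lem:clt}
applies. \qed

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

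We return to the original model. For a function $y$ on $[1,\infty)$, let
$\mathsf T_\zeta y(a):=y(\zeta a)$ and
\[
\mathcal A_\zeta y:=y-\frac{\big((\mathsf T_\zeta-1)y\big)^2}
{(\mathsf T_\zeta-1)^2y}.
\]
This is the transformation of \citet{A26} that appears in
\eqref{debias}. It commutes with invertible affine maps of the values of
$y$. If $y(\zeta^ja)=\kappa r^j+e_j$ for $j=0,1,2$, then
\[
\mathcal A_\zeta y(a)
=\frac{\kappa(e_2-2re_1+r^2e_0)+e_0e_2-e_1^2}
{\kappa(r-1)^2+e_2-2e_1+e_0}
\]
whenever the denominator is nonzero. Now suppose that
$y(a)=\kappa_na^p+e_n(a)$ with $p\ne0$. Suppose also that, for
deterministic $\epsilon_n\ll\Lambda_n$, the ratio $\kappa_n/\Lambda_n$
has an a.s.\ nonzero limit and $e_n(a)=O_P(\epsilon_n)$ for each $a$.
Then the denominator is nonzero with probability tending to one, and
dividing through by $\kappa=\kappa_na^p$ gives
\begin{equation}\label{lin}
\mathcal A_\zeta y(a)=\frac{(\mathsf T_\zeta-\zeta^p)^2e_n(a)}
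{(\zeta^p-1)^2}+O_P(\epsilon_n^2/\Lambda_n).
\end{equation}

We apply this to an affine image of $a\mapsto\hat c_n(av)$, namely
\[
y(a):=\frac{\sqrt m\,(\hat c_n(av)-\bar c_n)-\tilde Z_n(v)}{u_n}
=\alpha_nk_na^{2-Y}+\alpha_n'k_n'a^{-Y}+\Xi_n(a),
\]
where
\[
k_n:=(bv^{-Y})^{1/2},\qquad k_n':=k_n\Delta_nv^{-2},\qquad
\Xi_n(a):=\frac{\tilde Z_n(av)-\tilde Z_n(v)}{u_n}.
\]
By Theorem~\ref{diff}, $\Xi_n(a)=O_P(1)$. By \eqref{avg} and
$c_\tau\chi_\tau\ne0$, both $\alpha_n$ and $\alpha_n'$ have a.s.\ nonzero
limits. The two halves of \eqref{T2} say precisely that $k_n\to\infty$
and $(k_n')^2\ll k_n$. Affine equivariance gives
\[
\tilde Z_n^{(2)}=\tilde Z_n(v)
+u_n\,\mathcal A_{\zeta_2}\mathcal A_{\zeta_1}y(1).
\]
Theorem~\ref{clt} applies, because
$m\ll\Delta_n^{-5}v^{8+Y}=u_n^2\Delta_n^{-4}v^{4+2Y}$. Since $u_n\to0$,
\eqref{main1} will follow once we show that
\begin{equation}\label{goal}
\mathcal A_{\zeta_2}\mathcal A_{\zeta_1}y(1)=O_P(1).
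\end{equation}

\medskip\noindent\textbf{First step.}
Use \eqref{lin} with $p=2-Y$, $\Lambda_n=k_n$ and $\epsilon_n=1+k_n'$, so
that $\epsilon_n^2/\Lambda_n\to0$. With $r:=\zeta_1^{2-Y}$, this yields
\begin{equation}\label{step1}
\mathcal A_{\zeta_1}y(a)=\beta_nk_n'a^{-Y}
+\frac{(\mathsf T_{\zeta_1}-r)^2\,\Xi_n(a)}{(r-1)^2}+o_P(1),
\end{equation}
where $\beta_n:=\alpha_n'(\zeta_1^{-Y}-r)^2/(r-1)^2$ converges a.s.\ to a
nonzero limit $\beta$.

\medskip\noindent\textbf{Second step.}
It suffices to prove \eqref{goal} along subsequences on which
$k_n'\to k'\in[0,\infty]$. If $k'=\infty$, then \eqref{goal} follows by
applying \eqref{lin} to \eqref{step1}, with $p=-Y$, $\Lambda_n=k_n'$ and
$\epsilon_n=1$.

If $k'<\infty$, then $\mathcal A_{\zeta_1}y(a)=O_P(1)$ for each $a$. We
only have to keep the second denominator away from zero. By
\eqref{step1}, it equals
\[
(\zeta_2^{-Y}-1)^2\beta k'
+\frac{(\mathsf T_{\zeta_2}-1)^2(\mathsf T_{\zeta_1}-r)^2\,\Xi_n(1)}
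{(r-1)^2}+o_P(1).
\]
The middle term has the form $\sum_j\gamma_j\Xi_n(a_j)$, where the $a_j$
are the points $\zeta_1^l\zeta_2^{l'}$ with $0\le l,l'\le2$. The factor
$\mathsf T_{\zeta_2}-1$ ensures that $\sum_j\gamma_j=0$, so this term
converges stably to $s_\phi U$ by Theorem~\ref{diff}. The largest point,
$\zeta_1^2\zeta_2^2$, occurs only once and has coefficient $(r-1)^{-2}$.
Hence $\phi\ne0$ on an interval to its left, and $s_\phi^2>0$ a.s. The
denominator therefore converges in law to a variable that is a
nondegenerate Gaussian given $\F$. This limit has no atom at zero. The
denominator is thus nonzero with probability tending to one, and its
reciprocal is $O_P(1)$, which proves \eqref{goal}.

Finally, \eqref{main2} follows from \eqref{main1} and the identity
\[
\sqrt m\big(\hat c_n^{(2)}(v)-\sigma_\tau^2\big)
=\tilde Z_n^{(2)}+m\sqrt{\Delta_n}\,\tilde Z_n' . \tag*{\qed}
\]

\section{Additional technical proofs}\label{app:tech}

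\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

Write $h_\chi(\pm x)=d_\pm x^{-1-Y}$ for $x>0$, where
$0\le d_\pm\le\bar CM^Y$. We use the standard formula
$\int_0^\infty(e^{\ii x}-1-\ii x)x^{-1-Y}dx=\Gamma(-Y)e^{-\ii\pi Y/2}$
\citep[Lemma~14.11]{S99}. It shows that, at $u>0$, the characteristic
functions of $\sigma W_t$ and $\chi S_t$ are $e^{-P}$ and $e^{-Q}$, with
\[
P:=\tfrac12\sigma^2tu^2,\qquad
Q:=-t\,\Gamma(-Y)\big(d_+e^{-\ii\pi Y/2}+d_-e^{\ii\pi Y/2}\big)u^Y .
\]

\medskip\noindent\textbf{a) Proof of \eqref{dens}.}
Reflection exchanges $d_+$ and $d_-$, so we may take $x>0$. Let
$\vartheta:=\pi(Y-1)/(2Y)\in(0,\pi/4)$. Since $\Gamma(-Y)>0$, the
coefficient of $u^Y$ in $Q$ lies in the cone $|\arg z|\le\pi(1-Y/2)$. On
the sector $-\vartheta\le\arg u\le0$ we therefore have
\[
\re Q\ge0,\qquad\re P\ge|P|\cos2\vartheta,\qquad|e^{-\ii ux}|\le1 .
\]
By Cauchy's theorem, the Fourier inversion integral can be moved from
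$(0,\infty)$ to the ray $\mathcal R:=e^{-\ii\vartheta}(0,\infty)$:
\begin{equation}\label{inv}
g(x)-\varphi(x)=\frac1\pi\re\int_{\mathcal R}
e^{-\ii ux}e^{-P}(e^{-Q}-1)\,du .
\end{equation}
Since $|e^{-z}-1+z|\le|z|^2/2$ for $\re z\ge0$,
\begin{equation}\label{taylor}
e^{-P}(e^{-Q}-1)=-Q+PQ+O\big(|Q|^2+|P|^2|Q|\big).
\end{equation}
On $\mathcal R$ we have $|e^{-\ii ux}|=e^{-|u|x\sin\vartheta}$. The
remainder in \eqref{taylor} thus contributes
$O(t^2x^{-1-2Y}+t^3x^{-5-Y})$ to \eqref{inv}. The formulas
\[
\int_{\mathcal R}e^{-\ii ux}u^Ydu
=\Gamma(1+Y)e^{-\ii\pi(1+Y)/2}x^{-1-Y},\qquad
\Gamma(-Y)\Gamma(1+Y)=-\frac\pi{\sin\pi Y}
\]
show that $-Q$ contributes $td_+x^{-1-Y}=th_\chi(x)$. Differentiating
this identity twice in $x$ shows that $PQ$ contributes
$\frac12\sigma^2t^2h_\chi''(x)$.

\medskip\noindent\textbf{b) Proof of \eqref{identity} and \eqref{moment}.}
Let $\bar g:=g-\varphi-th_\chi$. The function $x^2\bar g(x)$ is
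integrable near zero because $Y<2$. It is integrable at infinity by
\eqref{dens}, because $Y>1$. Since
$t\int(1-\cos ux)h_\chi(x)\,dx=\re Q$, \eqref{taylor} gives, for fixed
$t$ and as $u\downarrow0$,
\[
\int(1-\cos ux)\,\bar g(x)\,dx
=-\re\big[e^{-P}(e^{-Q}-1)+Q\big]=O(u^{2Y})=o(u^2).
\]
Dividing by $u^2/2$ and using dominated convergence proves
\eqref{identity}. Hence
\[
\int_{-v}^vx^2(g-\varphi)(x)\,dx
=t\int_{-v}^vx^2h_\chi(x)\,dx-\int_{|x|>v}x^2\bar g(x)\,dx .
\]
Inserting \eqref{dens} in the last integral and integrating the powers of
$|x|$ gives \eqref{moment}. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}\label{pf:loc}

\noindent\textbf{a) The stable process.}
By \eqref{q} and $Y>1$,
$\nu((x,\infty))=C_+x^{-Y}/Y+O(x^{1-Y})$ as $x\downarrow0$. Define
\[
\psi(x):=\big(Y\nu((x,\infty))/C_+\big)^{-1/Y},\qquad
\psi(-x):=-\big(Y\nu((-\infty,-x))/C_-\big)^{-1/Y}
\]
for $x>0$, and $\psi(0):=0$. Each tail of $\nu$ decreases continuously
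from $\infty$ to $0$. Thus $\psi$ is finite $\nu$-a.e.\ and maps $\nu$ to
$h(x)\,dx$. The tail expansion and its analog on the negative side give
$\psi(x)=x+O(x^2)$ near zero, so
$\int(|\psi(x)-x|\wedge1)\,\nu(dx)<\infty$. Writing $\Delta J_s$ for the
jump of $J$ at time $s$, the sum in
\[
S_t:=J_t+\sum_{s\le t}\big(\psi(\Delta J_s)-\Delta J_s\big)+\kappa t
\]
therefore converges absolutely. It defines an $(\F_t)$-L\'evy process
with L\'evy density $h$ and no Gaussian part, which is centered for a
suitable constant $\kappa$. Then
$X=\int\sigma\,dW+\int\chi\,dS+R$, where
\[
R_t=\int_0^t(\mu_s-\kappa\chi_s)\,ds
+\int_0^t\!\!\int\delta(s,z)\,\mathfrak p(ds,dz)
-\sum_{s\le t}\chi_s\big(\psi(\Delta J_s)-\Delta J_s\big).
\]

\medskip\noindent\textbf{b) Positivity.}
The stopping times $T_j:=\inf\{t:c_t\le1/j\}\wedge1$ increase to a limit
$T_\infty$. An It\^o semimartingale is quasi-left-continuous, so
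$c_{T_j}\to c_{T_\infty}>0$ a.s. Hence $\inf_{t\le1}c_t>0$ a.s., and
$\sgn\sigma$ is c\`adl\`ag on $[0,1]$. Replacing $(\sigma,W,\rho)$ by
$(|\sigma|,\int\sgn(\sigma)\,dW,\rho\sgn\sigma)$, we may assume that
$\sigma=\sqrt c$. Note that $|\rho|\le1$ by the Kunita--Watanabe
inequality.

The martingales $e^{\ii uW_t}/\E e^{\ii uW_t}$ and
$e^{\ii u'S_t}/\E e^{\ii u'S_t}$ are bounded on $[0,1]$. The first is
continuous and the second purely discontinuous, so their product is a
martingale. It follows that $(W,S)$ is an $(\F_t)$-L\'evy process with
independent components.

\medskip\noindent\textbf{c) Bounds.}
Fix $k$ and $M\ge M_k\vee1$. Let $T$ be the minimum of $\tau_k$ and the
first time at which one of
$\mu,\mu^\chi,\Sigma^\chi,\tilde\mu,\tilde\sigma,\chi,c,1/c$, or a
realized jump size $\delta$ or $\psi(\Delta J)-\Delta J$, exceeds $M$ in
absolute value. We modify the model as follows. Multiply
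$\mu,\mu^\chi,\Sigma^\chi,\tilde\mu$ by $\one_{[0,T)}$, and
$\delta,\tilde\delta$ by $\one_{[0,T]}$. Clip $\tilde\sigma$, $\delta$
and $\psi(x)-x$ to $[-M,M]$, leaving $S$ unchanged. Recompute $\chi$ and
$c$ from \eqref{chi} and \eqref{c}. Then clip $\chi$ to $[-M,M]$, set
$\sigma:=((c\vee M^{-1})\wedge M)^{1/2}$, and recompute $R$ and $X$.

The new $\sigma$ and $\chi$ are Lipschitz functions of processes whose
increments have second moment at most $C|t-s|$ and which have no fixed
jump times. The new $R$ has expected variation at most $C|t-s|$ on
$[s,t]$. The modified model therefore satisfies the conditions of the
lemma. On $\{T>1\}$ it coincides with the original one over $[0,1]$, and
so do the statistics and limits in Theorems~\ref{clt} and~\ref{diff}.
Since $\PP(T>1)$ is arbitrarily close to one for large $k$ and $M$,
stable convergence carries over to the original model. \qed

\end{document}
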